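# Recovering the groups of a group kernel with a bounded number of runs per level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group kernels allow a Gaussian process metamodel to handle a categorical input with a large number $L$ of levels, provided that a partition of the levels is given. We determine how many noise-free runs are needed to find this partition exactly. If the design is fixed in advance, the number of runs per level must grow like $\log L$. We show that a sequential design removes this growth if and only if the kernel of the continuous inputs is not infinitely differentiable. Two rounds and a bounded number of runs at every level are then enough, even with general within-group covariances. For product Matérn kernels of smoothness $p-1/2$ in dimension $d$, with exchangeable levels in each group, we find the optimal budget to within one run per level, and exactly for two groups. For two groups with a common level variance $v$ it is $p+\lceil v/(dD)\rceil$ runs per level, away from the jumps of this expression, where $D$ is the variance of the difference between the group effects. The strategy that attains it knows neither the number of groups nor their covariances.

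## 1 Introduction

Expensive computer codes often have a categorical input with many levels. Roustant et al. (2020) studied a code in which one input, a chemical element, has 94 levels, and fitted a Gaussian process (GP) metamodel from three runs per level. Their tool is the *group kernel*, a block covariance matrix going back to Qian et al. (2008). Their groups were supplied by experts. The first question they leave open is how to find the groups from the data when observations are scarce.

The existing answers for GP metamodels are empirical. One can cluster the levels after fitting a more general kernel, such as that of Zhang et al. (2020), or after encoding each level by its outputs (Carpintero Perez et al., 2025). To our knowledge, the number of runs that the task requires is unknown. The theory of Gaussian mixtures suggests that it grows faster than $L$: to make no mistake among $L$ levels, each must be classified with error probability $o(1/L)$, which ordinarily takes of order $\log L$ observations.

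This is correct for designs fixed in advance. We show that it fails as soon as the design has two rounds, unless the continuous kernel is infinitely differentiable. A bounded number of runs per level then suffices, however small the fixed difference between the groups. For product Matérn kernels we identify this number. It increases with the smoothness and decreases with the number of continuous inputs.

The explanation is that all levels of a group share one realization of the group effect. A path of finite smoothness has rare places where a finite difference is about $\sqrt{2\log L}$ standard deviations from zero. Such a place needs to be located only once. Afterwards, a few runs there give every level a log-likelihood ratio of order $\log L$. The main difficulty is to prove that no sequential search finds better places than ours.

Section 2 sets out the model. Section 3 gives the results, their relation to earlier work, and the strategies. Section 4 works through an example and Section 5 concludes. All proofs are in the Appendix.

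## 2 Background and notations

### 2.1 GPs with unknown groups of levels

The code has a continuous input $x\in[0,1]^d$ and a categorical input $u\in\{1,\dots,L\}$. The unknown group labels $\gamma_1,\dots,\gamma_L$ are independent, with $P(\gamma_u=g)=\pi_g>0$ for $g=1,\dots,G$ and $G\ge2$. The output is
$$Y_u(x)=\mu_{\gamma_u}(x)+\lambda_u(x).$$
Given the labels, the group effects $\mu$ and the level effects $\lambda$ are independent centered GPs with
$$\operatorname{cov}(\mu_g(x),\mu_{g'}(x'))=B_{gg'}k(x,x'),\qquad \operatorname{cov}(\lambda_u(x),\lambda_{u'}(x'))=V_{uu'}k(x,x').$$
Thus $Y$ has the product kernel $k(x,x')T_{uu'}$, where $T_{uu'}=B_{\gamma_u\gamma_{u'}}+V_{uu'}$.

The kernel $k$ is a known stationary correlation kernel. We assume that it has a spectral density $\hat k$ and continuous sample paths. We also assume that the group effects are distinct:
$$D_{gg'}:=B_{gg}+B_{g'g'}-2B_{gg'}>0\qquad(g\ne g').$$

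We use two models for the level effects.

- In the **general model**, $\mathbf V$ is any covariance matrix, possibly depending on the labels, whose eigenvalues are at most a constant $\bar v$. Every valid generalized compound symmetry matrix of Roustant et al. (2020) has such a decomposition, where $\mathbf B$ holds the block averages and $\mathbf V$ the centered diagonal blocks. Negative within-group correlations are allowed.
- In the **exchangeable model**, $\mathbf V=\operatorname{diag}(v_{\gamma_u})$ with all $v_g>0$. This is the group kernel with compound symmetry blocks.

We let $L\to\infty$ with $d,k,G,\pi,\mathbf B,\bar v$ and the $v_g$ fixed. Let $b_1,\dots,b_G$ be the columns of $\mathbf B^{1/2}$. We can write $\mu_g=\langle b_g,W\rangle$, where $W=(W_1,\dots,W_G)$ consists of independent GPs with kernel $k$. For $z\in\mathbb R^G$, put
$$\operatorname{sep}(z)=\min_{g\ne g'}|\langle b_g-b_{g'},z\rangle|,\qquad s=\max_{|z|\le1}\operatorname{sep}(z).$$
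Since $|b_g-b_{g'}|^2=D_{gg'}$, we have $s>0$.

### 2.2 Strategies and contrasts

A *run* reveals one value $Y_u(x)$. A *strategy* chooses runs using past outputs and a random seed, and returns a partition of the levels. Its *budget* is a deterministic bound on its number of runs. A *round* is a set of runs chosen together. The strategy *succeeds* if it returns the true partition, and it *recovers the groups* if it succeeds with probability tending to one.

A *contrast* is a finite combination $f=\sum_jc_j\delta_{x_j}$ of Dirac masses. Its *score* on a function $y$ is $y(f)=\sum_jc_jy(x_j)$. Let $\mathcal E$ be the completion of the contrasts for the inner product $\langle\delta_x,\delta_{x'}\rangle=k(x,x')$, so that $W_g(f)$ has variance $\|f\|^2$. For a finite set $X$, let $\mathcal E_X$ be the space of contrasts supported on $X$. The kernel matrix $\mathbf K_X$ is invertible because $k$ has a spectral density, and
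$$\|y\|_X^2:=y(X)^\top\mathbf K_X^{-1}y(X)=\max\{y(f)^2:f\in\mathcal E_X,\ \|f\|\le1\}.$$
We call $\mathbf K_X^{-1/2}y(X)$ the *whitened* vector of $y$.

We write "w.h.p." for "with probability tending to one", and $o(1)$ is meant in probability for random quantities. Constants $C,c>0$ do not depend on $L$ and may change from line to line. Finally,
$$\Lambda=\sqrt{2\log L},\qquad\tau=(\log L)^{1/4},\qquad M=\lceil\log^2L\rceil.$$

## 3 The number of runs needed to recover the groups

### 3.1 Designs with one round

We begin with a benchmark. Let
$$C^\star=\min_{g\ne g'}\max_{0\le t\le1}\left\{\frac{t(1-t)D_{gg'}}{2[(1-t)v_g+tv_{g'}]}+\frac12\log\frac{(1-t)v_g+tv_{g'}}{v_g^{1-t}v_{g'}^{t}}\right\}.$$
When all $v_g$ equal $v$, this is $\min D_{gg'}/(8v)$.

**Proposition 1.** *Consider the exchangeable model and let $0<\varepsilon<1$. Every one-round strategy with budget $(1-\varepsilon)L\log L/C^\star$ has success probability tending to zero. Some one-round strategy with budget $(1+\varepsilon)L\log L/C^\star$ recovers the groups.*

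The negative part covers sliced Latin hypercubes and all other designs drawn independently of the outputs.

### 3.2 A bounded number of runs per level

The first main result identifies the kernels for which the factor $\log L$ can be removed.

**Theorem 1.**

*(i) Suppose that $k$ is not infinitely differentiable. In the general model, there are an integer $m=m(k,\mathbf B,\bar v)$ and a two-round strategy that recovers the groups and runs no level more than $m$ times.*

*(ii) Suppose that $k$ is infinitely differentiable. In the exchangeable model, every strategy with budget $O(L)$ has success probability tending to zero.*

Part (i) applies to all Matérn kernels, isotropic or of product form. Part (ii) applies to the squared exponential kernel.

### 3.3 The optimal budget for Matérn kernels

Let $p\ge1$ be an integer and let $\kappa$ be the Matérn correlation function of smoothness $p-1/2$. The exponential, Matérn 3/2 and Matérn 5/2 kernels correspond to $p=1,2,3$. We now take
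$$k(x,x')=\prod_{i=1}^d\kappa\big((x_i-x_i')/\theta_i\big).\tag{1}$$

The next proposition limits how informative a small design can be after a sequential search of length $n$.

**Proposition 2.** *Let $k$ be given by (1), and fix an integer $r\ge0$ and $\varepsilon>0$. Let $n$ distinct points be chosen one at a time, each as a function of the values of $W$ at the previous points and of a random element independent of $W$. With probability tending to one as $n\to\infty$, uniformly over such rules, every set $X$ of $p+r$ of these points satisfies*
$$\sum_{g=1}^G\|W_g\|_X^2\le(2dr+\varepsilon)\log n.$$

The constant $2dr$ is attained by the search of Section 3.5. For points fixed in advance, a union bound over subsets would give the constant $2(p+r)$, which is smaller when $r\ge1$ and $d$ is large. So the dependence of the points on $W$ cannot be ignored.

For a group $g$ and an integer $r\ge0$, define
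$$\rho_g(r)=\max_{|z_1|,\dots,|z_r|\le1}\ \min_{g'\ne g}\ \frac1{v_{g'}}\sum_{j=1}^r\langle b_g-b_{g'},z_j\rangle^2.\tag{2}$$
The constraints may be replaced by $\sum_j|z_j|^2\le r$. Indeed, if $\mathbf Z$ has rows $z_j$, the objective depends only on $\mathbf Z^\top\mathbf Z$, and left multiplication by a suitable orthogonal matrix makes the row norms equal. Since $\rho_g(r)\ge rs^2/\max_{g'}v_{g'}$, we can set
$$r_g=\min\{r:d\rho_g(r)\ge1\},\qquad m^\star=p+\sum_{g=1}^G\pi_gr_g.$$

**Theorem 2.** *Consider the exchangeable model with the kernel (1).*

*(i) For every $\varepsilon>0$, every strategy with budget $(m^\star-\varepsilon)L$ has success probability tending to zero, even if it knows all the parameters.*

*(ii) Suppose that $d\rho_g(r_g)>1$ for all $g$. There is a strategy that knows only $k$, recovers the groups, and w.h.p. makes at most $(m^\star+1+o(1))L$ runs. If $G=2$, it makes at most $(m^\star+o(1))L$ runs w.h.p.*

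Call $m$ the *threshold* if, for every $\varepsilon>0$, the groups can be recovered with budget $(m+\varepsilon)L$, while the success probability tends to zero with budget $(m-\varepsilon)L$.

**Corollary 1.** *Consider the exchangeable model with the kernel (1). If $G=2$ and neither ratio below is an integer, the threshold is*
$$p+\pi_1\Big\lceil\frac{v_2}{dD_{12}}\Big\rceil+\pi_2\Big\lceil\frac{v_1}{dD_{12}}\Big\rceil.$$
*For any $G$, if $ds^2>\max_gv_g$, the threshold is $p+1$.*

### 3.4 Related works

On a design common to all levels, whitening turns the exchangeable model into a Gaussian mixture. Proposition 1 follows the usual Chernoff argument for exact recovery in such mixtures (see Chen and Yang, 2021; Ndaoud, 2022), and is included for comparison. The way our pilot step compares rows of a covariance matrix comes from Bunea et al. (2020).

The closest work on sequential clustering is that of Graf et al. (2025); see also Ariu et al. (2024). Graf et al. cluster items into two groups by first finding a discriminating feature and then measuring it on all items. We follow the same plan. Their features are finite in number and can be resampled with independent noise, and their bounds carry polylogarithmic factors. Here a logarithmic factor is the whole question. Repeating a run gives nothing, and the useful features are contrasts, which form a correlated continuum.

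Hadar and Shayevitz (2018) gain a logarithmic factor of information by measuring one Gaussian variable where another is extreme. Guessing a hypothesis and then confirming it goes back to Chernoff (1959) and Yamamoto and Itoh (1979). Delaigle et al. (2012) select a few design points in order to cluster curves.

The places we search for are analogues of the fast points of Brownian motion (Orey and Taylor, 1974). Calvin et al. (2017) bound by $O(\sqrt{\log n})$ the normalized Brownian increments produced by $n$ adaptive bisections. Theorem 2 requires the exact constant, for arbitrary searches and multi-point designs.

### 3.5 Summary of the strategies

If a step below is undefined, the strategy stops and returns an arbitrary partition.

**Strategy A (Theorem 1).** It uses $G$, an integer $r$, and nearly orthonormal contrasts $f_1,f_2,\dots$ of bounded support size. Both $r$ and the contrasts are specified in the Appendix.

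1. Form $n=\lfloor L/M\rfloor$ disjoint batches of $M$ levels. Measure $f_l$ on every level of batch $l$.
2. Call a number $y$ *heavy* for batch $l$ if at least $M/\tau$ of its scores lie in $[y-\tau,y+\tau]$. Choose $G$ heavy numbers, called centers, whose smallest gap $\hat s_l$ is as large as possible.
3. Keep the $r$ contrasts with the largest $\hat s_l$ and measure them on all levels. For each contrast, attach every level to the center nearest to its score.
4. Put two levels together if they share a center for more than $r/2$ contrasts.

**Strategy B (Theorem 2).** Rescale the axes so that all $\theta_i=1$. Let $h_j=L^{-2j}$ and $n=\lfloor L/\log^3L\rfloor$. Write $\mathbf e_i$ for the coordinate vectors and $\mathbf 1$ for their sum.

1. *Pilot.* Run the first $M$ levels on a common set $X^0$ of $M$ points. With $y_u$ the whitened outputs, let $\hat T_{uu'}=\langle y_u,y_{u'}\rangle/M$. Put $u$ and $u'$ together if $|\hat T_{uu''}-\hat T_{u'u''}|\le M^{-1/4}$ for every other pilot level $u''$. This gives $G$. Read $\hat{\mathbf B}$ from the off-diagonal entries of $\hat{\mathbf T}$, project it onto the covariance matrices, and read $\hat v_g$ from the diagonal. Let $\hat\mu_g$ be the average of $Y_u$ over the pilot levels of group $g$.

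2. *Targets.* Using the estimated parameters, form a list $z_1,\dots,z_R$ in the unit ball. The vector $z_1$ maximizes $\operatorname{sep}$. For each $g$, append $r_g$ vectors attaining $\rho_g(r_g)$, and call their index set $J_g$. If $G=2$, take instead $R=\max(r_1,r_2)$, all $z_j=z_1$, and $J_g=\{1,\dots,r_g\}$.

3. *Search.* Put $h=h_{R+1}$. For a point $a$ and a direction $w$, define the contrast $f(a,w,j)$ by its score
$$y\mapsto c_ph_j^{-1/2}\big([h,2h,\dots,(p-1)h,h_j]-[0,h,\dots,(p-1)h]\big)\,y(a+\cdot\,w).\tag{3}$$
Brackets denote divided differences, and $c_p$ is the normalizing constant of Lemma 6. Start from $a^0=0$. For $j=1,\dots,R$ and each $i\le d$, measure on the pilot levels the contrasts
$$f(a^{j-1}+lh_j\mathbf e_i,\mathbf e_i,j),\qquad0\le l<n.$$
Let $l_i$ be the index whose vector of $\hat\mu$-scores is closest to $\Lambda\hat{\mathbf B}^{1/2}z_j$, and set $a^j=a^{j-1}+h_j\sum_il_i\mathbf e_i$. At the end, set $f_j=d^{-1/2}f(a^R,\mathbf 1,j)$.

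4. *Guess and confirm.* For each remaining level $u$, measure $f_1$ and guess the group $g$ minimizing $|Y_u(f_1)-\hat\mu_g(f_1)|$. Accept $g$ if $|Y_u(f_j)-\hat\mu_g(f_j)|\le\tau$ for all $j\in J_g$. Otherwise run $u$ on $X^0$ and choose the group minimizing $\|Y_u-\hat\mu_g\|_{X^0}$.

The contrasts $f_1,\dots,f_R$ share $p$ points, and each needs one more. This is where the cost $p+r_g$ comes from.

## 4 Example

Take two groups and a correlation matrix $\mathbf T$ with within-group correlation $c_w<1$ and between-group correlation $c_b\in[-c_w,c_w)$. Then $v_1=v_2=1-c_w$ and $D_{12}=2(c_w-c_b)$. The optimal numbers of runs per level, for one round and for sequential designs, are respectively
$$\frac{4(1-c_w)}{c_w-c_b}\log L\qquad\text{and}\qquad p+\Big\lceil\frac{1-c_w}{2d(c_w-c_b)}\Big\rceil,$$
provided that the last ratio is not an integer. The table gives their values for two poorly separated groups, with $c_w=0.5$ and $c_b=0.4$.

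| Product kernel | One round | Sequential, $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|---|
| Exponential | $20\log L$ | 4 | 3 | 2 |
| Matérn 3/2 | $20\log L$ | 5 | 4 | 3 |
| Matérn 5/2 | $20\log L$ | 6 | 5 | 4 |
| Squared exponential | $20\log L$ | unbounded | unbounded | unbounded |

**Discussion.** The dimension helps because of the product form of the kernel. A small diagonal difference is almost the sum of $d$ independent differences along the axes. Each of them can be made extreme by its own one-dimensional search, and a single run then collects all $d$.

These values are limits. The $o(L)$ cost of the search is not small for a hundred levels. The strategies also use very close design points, so they rely on noise-free outputs and on the kernel being right at small scales.

## 5 Conclusion

The groups of a group kernel can be found exactly with a bounded number of runs per level. This requires a sequential design, and it is possible precisely when the continuous kernel has finite smoothness. For product Matérn kernels with exchangeable levels, and outside boundary cases, we obtained the optimal budget exactly for two groups and to within one run per level in general.

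We have not closed this last gap, nor found the order of the sequential budget for infinitely differentiable kernels. Noisy outputs and a number of groups growing with $L$ also remain to be studied.

## Appendix

We use repeatedly that, for fixed $j$ and $t>0$,
$$P(\chi^2_j\ge t\Lambda^2)=L^{-t+o(1)}.\tag{4}$$
We also use the standard fact that the kriging formulas give the conditional law of a GP even when the points are chosen sequentially. In particular, the standardized residual of each new evaluation is $\mathcal N(0,1)$ given the past.

### Three lemmas

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent $\mathcal N(0,\mathbf I_G)$ vectors and let $\eta>0$. For large $n$, with probability at least $1-\exp(-n^c)$, every point of the closed unit ball is within $\eta$ of some $\xi_l/\sqrt{2\log n}$.*

*Proof.* Cover the unit ball by finitely many balls of radius $\eta/2$ centered in its interior. For some $c>0$, each contains a smaller ball on which $|z|^2\le1-3c$. The density of $\xi_l/\sqrt{2\log n}$ is proportional to $(\log n)^{G/2}n^{-|z|^2}$. Each covering ball therefore receives a given point with probability at least $n^{-1+2c}$, and stays empty with probability at most $\exp(-n^{2c})$. ∎

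**Lemma 2.** *In the exchangeable model, for any $k$, the pilot step w.h.p. finds the true partition of the pilot levels, and every group has at least $cM$ of them. After renaming the groups, $\hat{\mathbf B}\to\mathbf B$ and $\hat v_g\to v_g$ in probability.*

*Proof.* The group sizes follow from the law of large numbers. Given the labels, the $M$ whitened coordinates are independent Gaussian vectors whose covariance is the pilot submatrix of $\mathbf T$. By Bernstein's inequality, $\max|\hat T_{uu'}-T_{uu'}|\le M^{-1/3}$ except with probability $CM^2\exp(-cM^{1/3})$. Off the diagonal, $T_{uu''}=B_{\gamma_u\gamma_{u''}}$. The rows of $\mathbf B$ are distinct because all $D_{gg'}>0$. The claims follow. ∎

We may therefore treat $\hat\mu_g$ as the average over the true pilot members of group $g$. Given the labels, $\hat\mu_g-\mu_g$ is then a centered GP with kernel $O(1/M)\,k$.

**Lemma 3.** *In the exchangeable model, consider any strategy, and let $X_u$ be the set of points at which it runs level $u$. Fix $K$ and $c,\varepsilon\in(0,1)$. Call $u$ ambiguous if $|X_u|\le K$ and*
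$$\|\mu_{\gamma_u}-\mu_{g'}\|_{X_u}^2\le(1-c)v_{g'}\Lambda^2\quad\text{for some }g'\ne\gamma_u.$$
*The probability that the strategy succeeds while at least $\varepsilon L$ levels are ambiguous tends to zero.*

*Proof.* Condition on $\mu$ and the seed. The design is a function of past outputs, and the conditional density of a new output involves only the label and the past outputs of the same level. So the labels are independent given $\mu$, the seed and the data. The posterior probability of $\gamma_u=g$ is proportional to
$$\pi_gv_g^{-|X_u|/2}\exp\big(-\|Y_u-\mu_g\|_{X_u}^2/(2v_g)\big).$$

The quantity $\|\lambda_u\|_{X_u}^2/v_{\gamma_u}$ is the sum of the squared standardized residuals of the distinct runs at level $u$. The first $K$ of these have total expectation at most $K$. By Markov's inequality, w.h.p. only $o(L)$ levels have both $|X_u|\le K$ and $\|\lambda_u\|_{X_u}>\tau$.

For every other ambiguous level, the posterior odds of $g'$ against the true label are at least
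$$C^{-1}\exp\Big(-\big(\sqrt{(1-c)v_{g'}}\,\Lambda+\tau\big)^2/(2v_{g'})\Big)\ge L^{-1+c/2}.$$
If there are $\varepsilon L/2$ such levels, the true label vector has posterior probability at most $\beta_L=(1+L^{-1+c/2})^{-\varepsilon L/2}$, which tends to zero. The returned partition corresponds to at most $G!$ label vectors. The probability that the truth is one of them and has posterior probability at most $\beta_L$ is at most $G!\,\beta_L$. ∎

### Proof of Proposition 1

Given $\mu$, the whitened outputs of a level of group $g$ on $m$ points have density $q_g=\mathcal N(\vartheta_g,v_g\mathbf I_m)$, where $\vartheta_g$ is the whitened vector of $\mu_g$. For a fixed design, $|\vartheta_g-\vartheta_{g'}|^2\sim D_{gg'}\chi_m^2$. Let $C_{gg'}$ be the maximum in the definition of $C^\star$. Whenever $|\vartheta_g-\vartheta_{g'}|^2=D_{gg'}m+O(m^{2/3})$, a Gaussian integration gives
$$\min_{0\le t\le1}\int q_g^tq_{g'}^{1-t}=e^{-m(C_{gg'}+o(1))}.\tag{5}$$
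The minimizer $t$ is interior. Under the Gaussian law proportional to $q_g^tq_{g'}^{1-t}$, the variable $\log(q_g/q_{g'})$ thus has mean zero, and its variance is $O(m)$. Since $\min(q_g,q_{g'})\ge q_g^tq_{g'}^{1-t}e^{-|\log(q_g/q_{g'})|}$, Jensen's inequality shows that $\int\min(q_g,q_{g'})$ also has the form (5).

*Lower bound.* Condition on the seed and let $m=\lfloor(1-\varepsilon/2)\log L/C^\star\rfloor$. At least $\varepsilon L/2$ levels have at most $m$ runs. Add runs so that they have exactly $m$ distinct points. Take a pair $g,g'$ attaining $C^\star$. By the Chebyshev and Markov inequalities, w.h.p. (5) holds for half of these levels. Their Bayes errors given $\mu$ then satisfy $e_u\ge L^{-1+\varepsilon/4}$. Given $\mu$ the levels are independent, so the conditional success probability is at most $G!\prod_u(1-e_u)$, which tends to zero.

*Upper bound.* Perform the pilot step and, in the same round, run all levels on $m=\lceil(1+\varepsilon/2)\log L/C^\star\rceil$ fixed points of $X^0$. Classify by maximum likelihood with the estimated parameters. On these points $|\hat\vartheta_g-\vartheta_g|^2=O_P(m/M)=o(1)$. W.h.p. all whitened outputs are within $O(\Lambda)$ of all $\vartheta_g$. So the estimated log-likelihoods differ from the true ones by $o(\log L)$, uniformly over the levels. By (5) and Markov's inequality, for fixed $\eta>0$,
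$$P_{q_g}(\log q_{g'}\ge\log q_g-\eta\log L)\le L^{-1-\varepsilon/2+\eta+o(1)}.$$
Take $\eta=\varepsilon/4$ and sum over the levels and over $g'$. ∎

### Proof of Theorem 1

We identify $\mathcal E$ with a subspace of $L^2(\hat k)$ through $\delta_x\mapsto e^{\mathrm i\omega\cdot x}$.

**Part (i).** *The contrasts.* Since $k$ is not infinitely differentiable, $\int\omega_i^{2p}\hat k(\omega)\,d\omega=\infty$ for some coordinate $i$ and integer $p\ge1$. The $p$-th difference of step $h$ along that axis is $\Delta_h=(1-e^{\mathrm ih\omega_i})^p$. By Fatou's lemma, $\|\Delta_h\|/h^p\to\infty$ as $h\to0$. Since $|\Delta_h|\le h^p|\omega_i|^p$, the unit vectors $\Delta_h/\|\Delta_h\|$ tend to zero uniformly on bounded sets, hence weakly.

We can therefore choose unit contrasts $f_1,f_2,\dots$ among them so that the Gram–Schmidt vectors $\psi_l$ satisfy $\|f_l-\psi_l\|\le2^{-l}$. Then $\sup_l|W(f_l)-W(\psi_l)|$ is almost surely finite, and every Gram matrix of the $f_l$ has norm at most 4. Let $r$ be a multiple of 4 with $rs^2\ge288\bar v$. Strategy A runs each level at most $m=(p+1)(r+1)$ times.

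*First round.* The following two properties fail in a given batch with probability at most $Ce^{-cM}$, so w.h.p. they hold in all batches:

- every group has at least $cM$ members;
- $\sum_u\lambda_u(f_l)^2\le2\bar vM$, where the sum is over batch $l$.

The second uses that, given the labels, these scores have covariance at most $\bar v\mathbf I$. It implies that at most $2\bar vM/\tau^2$ of them exceed $\tau$ in absolute value.

Hence, for large $L$, every $\mu_g(f_l)$ is heavy, and every heavy number is within $2\tau$ of some $\mu_g(f_l)$. If $\hat s_l>4\tau$, this matches the centers one-to-one with the groups. In all cases,
$$\operatorname{sep}(W(f_l))\le\hat s_l\le\operatorname{sep}(W(f_l))+4\tau.$$

Apply Lemma 1 to the vectors $W(\psi_l)$ in $r$ disjoint sets of $\lfloor n/r\rfloor$ indices. It gives $r$ indices with $\operatorname{sep}(W(f_l))\ge(s-o(1))\Lambda$. The kept indices therefore satisfy this inequality too. Put $\eta=1/r$. Since $\operatorname{sep}(z)\le s|z|$, w.h.p. they all belong to
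$$\mathcal S=\{l\le n:|W(\psi_l)|\ge(1-\eta)\Lambda\}.$$
This set depends only on $W$. By (4) and Markov's inequality, $|\mathcal S|\le L^{3\eta}$ w.h.p.

*Second round.* For large $L$, a kept contrast attaches level $u$ to the center of its own group whenever $|\lambda_u(f_l)|\le s\Lambda/3$. Condition on $W$ and the labels. For a fixed level and $r/4$ fixed indices in $\mathcal S$, the probability that all these inequalities fail is at most
$$P\Big(4\bar v\chi^2_{r/4}\ge\frac r4\cdot\frac{s^2\Lambda^2}9\Big)\le L^{-2+o(1)}.$$
There are at most $L\cdot L^{3\eta r/4}=L^{7/4}$ such choices. So w.h.p. every level is wrongly attached by fewer than $r/4$ kept contrasts. Two levels then share a center for more than $r/2$ contrasts exactly when they are in the same group.

**Part (ii).** We need the following lemma.

**Lemma 4.** *For every $K$ there is a constant $C$ such that $\|y\|_X\le C\|y\|_{C^{K-1}}$ for all $y\in C^{K-1}([0,1]^d)$ and all $|X|\le K$.*

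*Proof.* Kergin interpolation gives a polynomial of degree less than $K$ that agrees with $y$ on $X$. By its integral formula, its coefficients are at most $C\|y\|_{C^{K-1}}$, uniformly in $X$ (Kergin, 1980; Micchelli and Milman, 1980). For a contrast $f$ on at most $K$ points, let $N(f)$ be its largest absolute score on the monomials of degree less than $K$. Then $|y(f)|\le CN(f)\|y\|_{C^{K-1}}$, and it suffices to prove $N(f)\le C\|f\|$.

Otherwise there are such contrasts with $N(f_n)=1$ and $\|f_n\|\to0$. They are bounded in the dual of $C^{K-1}$, so a subsequence has a weak-$*$ limit, which is nonzero on some monomial. The Fourier transform $F$ of this limit is analytic and not identically zero, hence nonzero almost everywhere. It is also the pointwise limit of the transforms of the $f_n$. Fatou's lemma gives $\int|F|^2\hat k\le\liminf\|f_n\|^2=0$, a contradiction. ∎

If $k$ is infinitely differentiable, so are the paths of $\mu$. With budget $O(L)$, half of the levels have $|X_u|\le K$ for some fixed $K$. By Lemma 4, their norms $\|\mu_g-\mu_{g'}\|_{X_u}$ are bounded by a finite random variable whose law does not depend on $L$. W.h.p. all these levels are ambiguous, and Lemma 3 concludes. ∎

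### Proof of Proposition 2

For $f=(f_1,\dots,f_G)\in\mathcal E^G$, write $W[f]=\sum_gW_g(f_g)$. The quantity to be bounded is the maximum of $W[f]^2$ over unit vectors $f\in\mathcal E_X^G$. We first show that such a vector is essentially described by $dr$ dyadic intervals.

**Lemma 5.** *There are a constant $C_0$ and a Riesz basis $(\phi_\alpha)$ of $\mathcal E^G$, with $\|\phi_\alpha\|\le1$ and indexed by $\alpha=(\alpha_1,\dots,\alpha_d,g)$, such that the following holds for every $\eta>0$.*

*(a) Each dyadic interval $I\subset[0,1]$ carries a set $A(I)$ of one-dimensional indices. The size of each set, and the number of sets containing a given index, are at most a constant $C_\eta$.*

*(b) Let $|X|=p+r$ and let $f=\sum c_\alpha\phi_\alpha$ be a unit vector of $\mathcal E_X^G$. Then $\sum|c_\alpha|\le C_0$. Moreover, there are dyadic intervals $I_{ij}$, for $1\le i\le d$ and $0\le j\le r$, with $I_{i0}=[0,1]$, such that*
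$$\sum_{\alpha\notin\mathcal A}|c_\alpha|\le\eta,\qquad\mathcal A=\Big\{\alpha:\alpha_i\in\bigcup_jA(I_{ij})\text{ for all }i\Big\}.$$

*Proof.* First take $d=G=1$. The reproducing kernel Hilbert space of $\kappa$ on $[0,1]$ is the Sobolev space $H^p$, with an equivalent norm (Wendland, 2005, Chapter 10), and $\mathcal E$ is its dual. By Taylor's formula, the functionals $y\mapsto y^{(j)}(0)$ for $j<p$, together with the Haar coefficients of $y^{(p)}$, form a Riesz basis of $\mathcal E$.

For an integer $J$, let $A(I)$ index the Haar functions whose support has length between $2^{-J}|I|$ and $2^J|I|$ and meets the concentric triple of $I$. Add to $A([0,1])$ the $p$ derivatives at zero and the constant Haar function. Then (a) holds.

Let $X=\{t_1<\dots<t_{p+r}\}$. Let $N_j$ be the B-spline of order $p$ with knots $t_j,\dots,t_{j+p}$, in its usual normalization, divided by $\sqrt{w_j}$, where $w_j=t_{j+p}-t_j$. The functional $y\mapsto\int y^{(p)}N_j$ is proportional to $[t_j,\dots,t_{j+p}]$. Hence every $f\in\mathcal E_X$ can be written as
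$$y(f)=\sum_{j=1}^p\beta_j\,[t_1,\dots,t_j]y+\sum_{j=1}^r\beta_j'\int y^{(p)}N_j.\tag{6}$$
Taking $y(t)=\prod_{l<j}(t-t_l)$ gives $|\beta_j|\le C\|f\|$. The first $p$ functionals are uniformly bounded on $H^p$, so $\|\sum\beta'_jN_j\|_{L^2}\le C\|f\|$. De Boor's stability theorem states that $|\beta'|\le C\|\sum\beta'_jN_j\|_{L^2}$, with $C$ depending only on $p$ (de Boor, 1976). So all coefficients in (6) are $O(\|f\|)$, uniformly in the knots.

The function $N_j$ has $L^1$ norm at most $w_j^{1/2}$ and total variation at most $2w_j^{-1/2}$. Its Haar coefficients at support length $w$ therefore have absolute sum at most
$$2\min\{(w_j/w)^{1/2},(w/w_j)^{1/2}\}.$$
Choose a dyadic interval $I$ meeting the support of $N_j$, with $w_j\le|I|<2w_j$. The coefficients have bounded absolute sum, and those outside $A(I)\cup A([0,1])$ contribute $O(2^{-J/2})$.

For $j\le p$, the Hermite–Genocchi formula shows that $[t_1,\dots,t_j]y$ is an average of values of $y^{(j-1)}/(j-1)!$. By Taylor's formula, it is a bounded combination of derivatives at zero plus the integral of $y^{(p)}$ against a function of uniformly bounded size and variation. So its coefficients have bounded absolute sum, and those outside $A([0,1])$ contribute $O(2^{-J/2})$.

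For general $d$ and $G$, take tensor products of the bases and rescale by a constant so that $\|\phi_\alpha\|\le1$. Project $X$ on each axis, adding points if necessary to obtain $p+r$ distinct knots. Then $f$ is a combination, with bounded coefficients, of $G(p+r)^d$ tensor products of the functionals in (6). Absolute sums multiply under tensor products. This gives $C_0$, independently of $J$, and a remainder $O(2^{-J/2})$ outside $\mathcal A$. It remains to take $J$ large. ∎

*Martingales.* Reveal the independent random element first, and then the $Gn$ observed values one by one. Gram–Schmidt gives orthonormal vectors $\psi_1,\dots,\psi_{Gn}$ in $\mathcal E^G$. They are predictable, and $\xi_t=W[\psi_t]$ is $\mathcal N(0,1)$ given the past. For every predictable real sequence $(H_t)$, the exponential martingale inequality gives
$$P\Big(\exists t:\ \sum_{t'\le t}H_{t'}^2\le\sigma^2,\ \Big|\sum_{t'\le t}H_{t'}\xi_{t'}\Big|\ge y\Big)\le2e^{-y^2/(2\sigma^2)}.\tag{7}$$
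Put
$$S_t(\alpha)=\sum_{t'\le t}\langle\phi_\alpha,\psi_{t'}\rangle\xi_{t'},\qquad Q_t(\alpha)=\sum_{t'\le t}\langle\phi_\alpha,\psi_{t'}\rangle^2\le1.$$
The processes $Q_t(\alpha)$ are predictable. Bessel's inequality for a Riesz basis gives
$$\sum_\alpha Q_{Gn}(\alpha)\le Cn.\tag{8}$$

*Step 1: a bound for each basis vector.* We claim that, with probability $1-O(1/n)$,
$$|S_t(\alpha)|\le CQ_t(\alpha)^{1/3}\sqrt{\log n}\quad\text{for all }\alpha\text{ and }t.\tag{9}$$
For $j\ge0$, call *block $j$* of $\alpha$ the times $t$ at which $2^{-j-1}<Q_t(\alpha)\le2^{-j}$. By (8), at most $Cn2^j$ indices ever exceed $2^{-j-1}$. Rank them in the order in which they do so, breaking ties by a fixed rule.

Fix $j$ and a rank. Let $H_t=\langle\phi_\alpha,\psi_t\rangle$ if an index $\alpha$ has received this rank by time $t$ and $t$ is in its block $j$. Let $H_t=0$ otherwise. This sequence is predictable and has squared sum at most $2^{-j}$. Apply (7) with $y_j=2^{1-j/2}(j+\log n)^{1/2}$. The total failure probability is at most
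$$\sum_{j\ge0}Cn2^je^{-2(j+\log n)}=O(1/n).$$
Outside this event, if $t$ is in block $j_0$ of $\alpha$, then $|S_t(\alpha)|\le\sum_{j\ge j_0}y_j\le C2^{-j_0/3}\sqrt{\log n}$. This proves (9).

*Step 2: reduction to the part that has been explored.* Fix $\eta\in(0,1)$ and the sets $A(I)$ of Lemma 5. Call a pair $(i,I)$ *active* at time $t$ if $I=[0,1]$ or
$$\sum_{\alpha:\,\alpha_i\in A(I)}Q_t(\alpha)>\eta^3.$$
By (8) and Lemma 5(a), at most $C_\eta n$ pairs ever become active. Rank them in order of activation.

Let $X$ be a set of $p+r$ observed points and let $f$ be a unit vector of $\mathcal E_X^G$. Since $f$ lies in the span of the $\psi_t$,
$$W[f]=\sum_t\langle f,\psi_t\rangle\xi_t=\sum_\alpha c_\alpha S_{Gn}(\alpha).$$
Take $I_{ij}$ and $\mathcal A$ from Lemma 5(b). For each $\alpha\in\mathcal A$ and each $i$, choose one $j(\alpha,i)$ with $\alpha_i\in A(I_{i,j(\alpha,i)})$. Call $\alpha$ *live* once all $d$ pairs $(i,I_{i,j(\alpha,i)})$ are active. As long as $\alpha$ is not live, $Q_t(\alpha)\le\eta^3$.

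Round the coefficients to values $\tilde c_\alpha$ in a finite grid depending only on $\eta$, so that $\sum_{\mathcal A}|c_\alpha-\tilde c_\alpha|\le\eta$. Define
$$H_t=\sum_{\alpha\in\mathcal A}\tilde c_\alpha\,\mathbf 1\{\alpha\text{ is live at }t\}\,\langle\phi_\alpha,\psi_t\rangle.$$
This differs from $\langle f,\psi_t\rangle$ in three ways: the indices outside $\mathcal A$, the rounding, and the times before $\alpha$ is live. Bound each of them by the triangle inequality in $\ell^2$, and then by (9). This gives
$$\Big(\sum_tH_t^2\Big)^{1/2}\le1+C\eta,\qquad\Big|W[f]-\sum_tH_t\xi_t\Big|\le C\eta\sqrt{\log n},\tag{10}$$
where $C$ does not depend on $\eta$.

*Step 3: counting.* Describe $(H_t)$ by a code with two parts.

- The first part lists the ranks of the $dr$ pairs $(i,I_{ij})$ with $j\ge1$. The value "never" is allowed.
- The second part lists, for each $\alpha\in\mathcal A$, the value $\tilde c_\alpha$, the component $g$, the numbers $j(\alpha,i)$, and the position of each $\alpha_i$ in a fixed enumeration of $A(I_{i,j(\alpha,i)})$.

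The codes belong to a deterministic set of size at most $C_\eta n^{dr}$. Each code in this set defines a predictable sequence: a term is switched on only when all its ranks have been assigned, and these ranks then identify $\alpha$. A term that refers to a nonexistent position is set to zero.

Apply (7) to all codes, with $\sigma=1+C\eta$ and $y=\sigma\sqrt{2(dr+\eta)\log n}$. The total failure probability is at most $C_\eta n^{-\eta}$. By (10), w.h.p. all $X$ and $f$ satisfy
$$|W[f]|\le\Big((1+C\eta)\sqrt{2(dr+\eta)}+C\eta\Big)\sqrt{\log n}.$$
Taking $\eta$ small proves the proposition. ∎

### Proof of Theorem 2

**Part (i).** The labels, the level effects and the seed are independent of $W$. So the distinct points visited by the strategy are chosen as in Proposition 2. Add points at the end to reach $n=\lceil m^\star L\rceil$.

Let $X$ consist of $p+r$ of these points. Take an orthonormal basis of $\mathcal E_X$ whose first $p$ vectors span the contrasts on $p$ of the points. Write the $W$-scores of the last $r$ vectors as $\sqrt d\,\Lambda z_1,\dots,\sqrt d\,\Lambda z_r$. Apply Proposition 2 with $0$ and with $r$. Uniformly in $X$, the first $p$ scores are $o(\Lambda)$ and $\sum_j|z_j|^2\le r+o(1)$. By the remark following (2),
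$$\min_{g'\ne g}\|\mu_g-\mu_{g'}\|_X^2/v_{g'}\le(d\rho_g(r)+o(1))\Lambda^2.$$

For $r<r_g$ we have $d\rho_g(r)<1$. Sets of fewer than $p$ points are covered by monotonicity of $\|\cdot\|_X$. Thus, for some $c>0$ and $K=p+\max_gr_g$, w.h.p. every level with $|X_u|<p+r_{\gamma_u}$ is ambiguous.

Now $\sum_u(p+r_{\gamma_u})=(m^\star+o(1))L$, while $\sum_u|X_u|\le(m^\star-\varepsilon)L$. So w.h.p. at least $\varepsilon L/(2K)$ levels are ambiguous. Lemma 3 concludes.

**Part (ii).** We first describe the contrasts (3).

**Lemma 6.** *Fix $R$. For a suitable constant $c_p$, the following hold uniformly in the base points.*

*(a) $\|f(a,\mathbf e_i,j)-f(a',\mathbf e_i,j)\|\le C(|a_i-a_i'|/h_j)^{1/2}+C|a-a'|^{1/2}$.*

*(b) $\|f(a,\mathbf 1,j)-\sum_if(a,\mathbf e_i,j)\|\le C/L$.*

*(c) For fixed $a,i,j$, there is an orthonormal family $(\psi_l)_{0\le l<n}$ with $\|f(a+lh_j\mathbf e_i,\mathbf e_i,j)-\psi_l\|\le C/L$.*

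*(d) The Gram matrix of the $dR$ contrasts $f(a,\mathbf e_i,j)$ tends to the identity.*

*Proof.* A process with kernel $\kappa$ solves a linear stochastic differential equation of order $p$ (Rasmussen and Williams, 2006, Appendix B). Up to its initial value, its derivative of order $p-1$ is a multiple of a Brownian motion plus the integral of a stationary process. That derivative is therefore $1/2$-Hölder in mean square, and the lower ones are Lipschitz. The function $\kappa^{(p-1)}$ is Lipschitz too.

Let $F_w(a)\in\mathcal E$ be the functional $y\mapsto\partial_w^{p-1}y(a)$. Let $U$ be one coordinate of a uniform point of the simplex with $p$ vertices, so $U=1$ if $p=1$. The Hermite–Genocchi formula and the Hölder bound give
$$f(a,w,j)=\frac{c_p}{(p-1)!}\,h_j^{-1/2}\,E\big[F_w(a+Uh_jw)-F_w(a)\big]+O\big((h/h_j)^{1/2}\big).\tag{11}$$
The remainder has norm $O(1/L)$.

For (a), the contrast is the tensor product of a one-dimensional contrast in coordinate $i$ with Dirac masses in the other coordinates. The first factor has bounded norm. It is $Ch_j^{-1/2}$ times a difference of averages of derivatives of order $p-1$. Applying the Hölder bound to each factor gives (a).

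For (b), $F_{\mathbf 1}(a)$ is a sum of tensor products of one-dimensional derivatives, of total order $p-1$. Move every coordinate by $t$ and expand. The increment of a factor has norm $O(t^{1/2})$ if its order is $p-1$, and $O(t)$ otherwise. So all terms are $O(t)$, except those with a single increment, in a factor of order $p-1$. Hence
$$F_{\mathbf 1}(a+t\mathbf 1)-F_{\mathbf 1}(a)=\sum_i\big[F_{\mathbf e_i}(a+t\mathbf e_i)-F_{\mathbf e_i}(a)\big]+O(t).$$
Insert this in (11) and use $h_j^{1/2}\le1/L$.

For (c), the process on a line parallel to $\mathbf e_i$ has kernel $\kappa$. The integral term contributes $O(h_j^{1/2})$ to (11). The Brownian terms involve disjoint intervals, and by scaling they have a common variance that does not depend on $h_j$. Choose $c_p$ to make this variance one.

For (d), the Brownian terms for the same $i$ and $j<j'$ have covariance $O((h_{j'}/h_j)^{1/2})$. For $i\ne i'$, the increments of $F_{\mathbf e_i}$ and $F_{\mathbf e_{i'}}$ over lengths $t$ and $t'$ have inner product
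$$\big(\kappa^{(p-1)}(t)-\kappa^{(p-1)}(0)\big)\big(\kappa^{(p-1)}(t')-\kappa^{(p-1)}(0)\big)=O(tt').$$
Together with (11) and (c), this gives (d). ∎

*The targets.* We have $d\rho_g(r_g-1)<1<d\rho_g(r_g)$, and the objectives being maximized are continuous in $(\mathbf B,v)$, uniformly over the unit ball. By Lemma 2, w.h.p. the estimated $r_g$ and $R$ equal their true values, and for some $c>0$,
$$\operatorname{sep}(z_1)\ge s/2,\qquad d\sum_{j\in J_g}\langle b_g-b_{g'},z_j\rangle^2\ge(1+c)v_{g'}\quad(g'\ne g).\tag{12}$$
For $G=2$, this uses that (2) is attained with all $z_j$ equal to the unit vector along $b_1-b_2$.

*The search.* All base points lie in the deterministic grid $h_R\mathbb Z^d\cap[0,C/L]^d$, which has $L^{O(1)}$ points. By union bounds, the following statements hold w.h.p. simultaneously over this grid.

- For each fixed $\eta>0$, the conclusion of Lemma 1 holds for the $W$-scores of every orthonormal family in Lemma 6(c).
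- Every difference in Lemma 6(a)–(c) whose norm is $O(L^{-1/2})$ has $W$-score $o(1)$.
- The scores of $\hat\mu_g-\mu_g$ on all contrasts (3) are $O(\sqrt{\log L/M})=o(1)$.

These statements are uniform, so they apply to the base points and targets chosen from the data. Since $\log n\sim\log L$, the contrast selected at stage $j$ on axis $i$ has $\mu_g$-score $\Lambda(\langle b_g,z_j\rangle+o(1))$ for every $g$.

The final point $a^R$ differs from the base point of that contrast by $O(nh_{j+1})=O(h_j/L)$ in coordinate $i$, and by $O(1/L)$ in the other coordinates. By Lemma 6(a), $f(a^R,\mathbf e_i,j)$ has the same scores up to $o(1)$. Summing over $i$ with Lemma 6(b), we obtain
$$\mu_g(f_j)=\sqrt d\,\Lambda\big(\langle b_g,z_j\rangle+o(1)\big),\qquad\hat\mu_g(f_j)=\mu_g(f_j)+o(1).\tag{13}$$
By Lemma 6(b) and (d), the Gram matrix of the $f_j$ tends to the identity. The pilot and the search together cost $M^2+O(nM)=o(L)$ runs.

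*Correctness.* Condition on the labels, on $W$ and on the level effects of the pilot. For any other level $u$, the vector $(\lambda_u(f_j))_j$ is centered Gaussian with covariance $v_{\gamma_u}(\mathbf I+o(1))$.

Suppose that a level of group $g'$ is accepted as $g\ne g'$. By (12) and (13),
$$\sum_{j\in J_g}\lambda_u(f_j)^2\ge(1+c/2)v_{g'}\Lambda^2.$$
By (4), this has probability at most $L^{-1-c/4}$. So w.h.p. no level is wrongly accepted.

For the rule used after a rejection, note that $\|\mu_g-\mu_{g'}\|^2_{X^0}=(D_{gg'}+o(1))M$ and $\|\hat\mu_g-\mu_g\|_{X^0}=O_P(1)$. For a level of group $g$, the difference
$$\|Y_u-\hat\mu_{g'}\|_{X^0}^2-\|Y_u-\hat\mu_g\|_{X^0}^2$$
is therefore conditionally Gaussian, with mean $(D_{gg'}+o(1))M$ and variance $O(M)$. It is nonpositive with probability at most $e^{-cM}=o(1/L)$. W.h.p. this rule would classify all non-pilot levels correctly, and in particular those to which it is applied.

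*Number of runs.* If $|\lambda_u(f_j)|\le\tau/2$ for all $j$, then by (12) and (13) the guess is right and is accepted. The level then costs $p+1+r_{\gamma_u}$ runs, or $p+r_{\gamma_u}$ when $1\in J_{\gamma_u}$. The opposite event has probability at most $Ce^{-c\tau^2}=o(1/M)$, and costs at most $p+R+M$ runs. By Markov's inequality, such levels cost $o(L)$ runs in total w.h.p. The law of large numbers for the labels completes the proof. ∎

### Proof of Corollary 1

For $G=2$, we have $\rho_g(r)=rD_{12}/v_{g'}$, where $g'$ is the other group. So $r_g=\lceil v_{g'}/(dD_{12})\rceil$, and Theorem 2 applies, with Strategy B stopped when its budget is exhausted.

If $ds^2>\max_gv_g$, then all $r_g=1$, and Theorem 2(i) gives the lower bound $p+1$. For the upper bound, use Strategy B with $R=1$ and all $J_g=\{1\}$. Since $\operatorname{sep}(z_1)\to s$, condition (12) holds w.h.p., and the rest of the proof is unchanged. ∎
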